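# Adaptive Extended Formulations and a Polynomial-Time $n^\gamma$-Approximation for Single Delay Management without Slack

Claude

*Autonomous unpublished manuscript*

When one vehicle of a public transportation network is late, the Delay Management Problem asks which connections to keep so that the total passenger delay is smallest. We study its approximability when the initial delay does not exceed the period. On networks with $n$ events and no slack times, the formulation of Dal Sasso, De Giovanni and Labbé can have integrality gap $\Omega(\sqrt n)$, even with all its cover cuts. For networks without slack and every fixed $\gamma>0$, we give a deterministic polynomial-time $O(n^\gamma)$-approximation, whatever the number of transfers. With slack times and at most $k$ transfers per passenger, the ratio is $O(kN^\gamma)$ in pseudo-polynomial time, where $N$ is the network size times the initial delay. The algorithm builds a polynomial-size extended formulation adapted to the instance. The result is theoretical, since the degree of the polynomial grows very rapidly as $\gamma$ decreases.

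*Key words:* Delay Management; Extended Formulations; Approximation Algorithms; Integrality Gap

## Introduction

A dispatcher who holds a vehicle for a late feeder helps the transferring passengers, but passes the delay on to everyone else on board. These decisions interact through the passengers' itineraries. A traveller who has lost one connection is not affected by later decisions on the same route, so dropping many connections may cost no more than dropping one. A good policy must find and exploit such overlaps.

We consider the offline *Delay Management Problem (DMP)* of Schöbel (2001), with one initial delay, fixed routes, no capacity constraints, and a penalty of one period for a broken itinerary. Heilporn et al. (2008) gave two mixed integer formulations, and De Giovanni et al. (2014) derived cover cuts for them. Dal Sasso et al. (2019) tightened both, using cuts that count each passenger path once. They observed that the cuts improve the bounds but are expensive to separate. This raises the question of how strong a relaxation can be built and rounded in polynomial time.

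Without slack times, DMP reduces to minimum cut if passengers transfer at most twice (Gatto et al. 2004), and it is NP-hard with three transfers (Gatto et al. 2005). The structure behind this case is the Chain SAT problem of Chitnis et al. (2017). That problem is fixed-parameter tractable in the chain length and the solution size (Kim et al. 2021), and constant-factor results for such constraints concern fixed finite languages (Dalmau et al. 2018). For two problems that reduce to it, the published ratios we know are polynomial: the number of time steps for temporal separators (Harutyunyan et al. 2023), and $O(n^{2/3})$ for length-bounded edge cuts (Baier et al. 2010). No constant ratio can be expected for general chains, since they encode directed feedback vertex set (Svensson 2012, OpenAI 2026).

Our goal is to obtain an arbitrarily small exponent in polynomial time. We use the lifting of Sherali and Adams (1990) and conditioning to remove correlations (Barak et al. 2011, Raghavendra and Tan 2012). We alternate conditioning with decomposition, in the spirit of Arora et al. (2015). The recursion has logarithmic depth, so a full lift would have superpolynomial size. As in Guruswami and Sinop (2012), we generate only the variables that the rounding needs. The main difficulty is that new variables change the fractional solution, which may invalidate earlier choices. We overcome it with a search that costs only a constant factor per round, based on an energy argument akin to that of Frieze and Kannan (1999), and with a rounding that tolerates the remaining changes.

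Section 1 states the results. Section 2 introduces the extended formulation, and Section 3 shows how to round it. Section 4 constructs it in polynomial time, and Section 5 concludes. Technical proofs are in the appendices.

## 1. Basic formulation and main results

The network is an acyclic graph on $n$ events, with ride arcs $A^R$, connection arcs $A^C$ and slack times $s_{ij}\ge0$. Path $p\in P$ carries $c_p$ passengers and ends at $v_p$. Event 1 has delay $D$, and the period is $T$. All data are integers, and $0<D\le T$.

A *policy* assigns delays $d_i\in\{0,\dots,D\}$ with $d_1=D$ and $d_j\ge d_i-s_{ij}$ on ride arcs. A passenger on $p$ pays $d_{v_p}$ if this inequality also holds on all connection arcs of $p$, and pays $T$ otherwise. Integer delays suffice, since rounding down preserves these inequalities.

Without slack, model MILP1′ of Dal Sasso et al. (2019) minimizes $\sum_p c_p[(1-z_p)T+u_p]$ over $d,u\ge0$ and binary $z$. Its constraints are $d_1\ge D$, the ride inequalities, and

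$$d_j\ge d_i-M_i(1-z_p)\ \text{ for each connection }(i,j)\text{ of }p,\qquad u_p\ge d_{v_p}-M_{v_p}(1-z_p).$$

Here $M_i=D$ if $i$ is reachable from event 1, and $M_i=0$ otherwise. The cover cuts are

$$z_p+\sum_{q\in Q}z_q\le |Q|+u_p/D, \tag{1}$$

where $Q\subseteq P\setminus\{p\}$ and $Q\cup\{p\}$ covers the connections of some path from event 1 to $v_p$.

**PROPOSITION 1.** *There are instances without slack on which the linear relaxation of MILP1′, with all cuts (1), has integrality gap $\Omega(\sqrt n)$.*

The proof is in Appendix A. To pass this barrier we study the following *Chain Cut* problem. We are given a node set $V$, terminals $\top,\bot\in V$, and *chains* $e$, which are sequences of nodes with integer weights $w_e\ge0$. A set $X\subseteq R\subseteq V$ *breaks $e$ in $R$* if a node of $X$ precedes a node of $R\setminus X$ on $e$. We seek $X$ with $\top\in X$ and $\bot\notin X$ that minimizes the weight of the chains broken in $V$.

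**THEOREM 1.** *For every fixed $\gamma>0$, Chain Cut has a deterministic polynomial-time $O(|V|^\gamma)$-approximation.*

**THEOREM 2.** *For every fixed $\gamma>0$, the following approximations can be computed deterministically.*

*(a) For DMP with $D\le T$ and no slack, ratio $O(n^\gamma)$ in polynomial time.*

*(b) For DMP with $D\le T$, arbitrary slack and at most $k\ge1$ transfers per path, ratio $O(kN^\gamma)$, where $N=D(n+|A^C|)$.*

*(c) Consider variables in $\{0,\dots,D\}$ with bounds and constraints $d_j\ge f(d_i)$, where each $f$ is a nondecreasing function given by a table. Each constraint is hard or has a penalty, and the hard constraints and bounds are satisfiable. The minimum total penalty can be approximated within $O(N^\gamma)$, where $N$ is $D$ times the number of variables and constraints.*

*In (b) and (c), the time is polynomial in $N$ and the input length.*

*Proof, assuming Theorem 1.* A *hard* chain is given a weight exceeding the approximation ratio times the total weight of the non-hard chains. The algorithm then never breaks it.

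(a) Replacing every delay below $D$ by 0 does not increase the cost, so a policy is a set of late events. Let $\top$ be event 1 and add a node $\bot$. Make each ride arc a hard chain. For each path $p$, add the chain $p$ with weight $c_pT$ and the chain $(v_p,\bot)$ with weight $c_pD$. The chain cost lies between the DMP cost and twice that cost.

(c) Use a node $(i,h)$ for the statement $d_i\ge h$, identified with $\top$ for $h\le0$ and with $\bot$ for $h>D$. Hard chains of two nodes express that $(i,h+1)$ implies $(i,h)$, as well as the bounds and hard constraints. For each other constraint, add a chain of new nodes $(a_D,a'_D,\dots,a_1,a'_1)$ weighted by its penalty, and hard chains $((i,h),a_h)$ and $(a'_h,(j,f(h)))$.

If the new chain is unbroken, the constraint holds. If the constraint holds, selecting $a_h$ and $a'_h$ exactly when $d_i\ge h$ leaves the chain unbroken. Otherwise we select all $a_h$ and no $a'_h$.

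(b) Apply this construction, with ride arcs hard and with penalty $T$ times the passenger load on each connection. Add chains $((v_p,h),\bot)$ of weight $c_p$ for $h=1,\dots,D$. A policy is charged between its cost and $k+1$ times its cost. □

Part (c) includes temporal separators, where $d_i$ measures how early a vertex is reached, and cuts for paths with a bounded number of arcs, where $d_i$ is the number of arcs still allowed.

It remains to prove Theorem 1. From now on $n=|V|$ and $\gamma\le1$, and constants may depend on $\gamma$.

## 2. An extended formulation

Fix a constant $\ell\ge3$. A *table* has variables $m(\sigma)$ and $y_e(\sigma)$ for every chain $e$ and every 0–1 assignment $\sigma$ to at most $\ell$ nodes. Whenever $\sigma$ assigns fewer than $\ell$ nodes and does not assign $a$, we require

$$m(\sigma)=m(\sigma,a{=}0)+m(\sigma,a{=}1),\qquad y_e(\sigma)=y_e(\sigma,a{=}0)+y_e(\sigma,a{=}1).$$

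We also require $0\le y_e(\sigma)\le m(\sigma)$, with $y_e(\sigma)=m(\sigma)$ if $\sigma$ breaks $e$. By linearity, $m[F]$ and $y_e[F]$ are defined for every polynomial $F$ of degree at most $\ell$ in Boolean variables $X_a$.

The *mass* of the table is $m[1]$. Dividing by a positive mass gives a probability distribution on any $\ell$ nodes. We write

$$\pi(a)=\Pr[X_a=1],\qquad \rho(a,a')=\Pr[X_a\ne X_{a'}],\qquad y_e=y_e[1]/m[1].$$

The function $\rho$ is a pseudometric, and all balls are closed $\rho$-balls centred at nodes. If $a$ precedes $a'$ on $e$, then $\Pr[X_a=1,X_{a'}=0]\le y_e$. Hence

$$\pi(a')\ge\pi(a)-y_e,\qquad \rho(a,a')\le|\pi(a)-\pi(a')|+2y_e. \tag{2}$$

A *core* is a probability vector $S$ on $V$. Put $X_S=\sum_aS(a)X_a$, and let $\pi(S)$ and $\rho(a,S)$ denote averages over $S$. One may regard $X_S$ as the event that a node drawn from $S$ has value 1.

A *test* $H$ is a product of at most $\ell-2$ factors $X_S$ or $1-X_S$, and $\Pr[H]=m[H]/m[1]$. A table $(m',y')$ is *linked by $H$* to $(m,y)$ through the equations

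$$m'[F]=m[HF]\quad(\deg F\le2),\qquad y'_e[1]=y_e[H]. \tag{3}$$

Thus its mass, marginals and distances are determined by the parent table. A table may also be read *in reverse*, by exchanging 0 and 1 and reversing every chain.

Given a budget $B$, our formulation is a tree of linked tables. The root satisfies

$$m[1]=m[X_\top]=1,\qquad m[X_\bot]=0,\qquad \sum_e w_ey_e[1]\le B.$$

Every such system is feasible if $B\ge\mathrm{OPT}$. Indeed, put an optimal solution $X^*$ in the root table, and let each linked table be $H(X^*)$ times its parent.

## 3. Rounding the formulation

Set $\Gamma=2^{12}$, $g=\lceil(2\Gamma)^{1/\gamma}\rceil$ and $G=\lceil(2^{13}g\Gamma)^{1/\gamma}\rceil$. Choose an integer $K\ge G$ so large that, with $q=\lceil2^{15}\ln(16K)\rceil$,

$$K^\gamma\ge2^{20}gG\,\Gamma^2(4q+2).$$

Put $\ell=16K\Gamma^2+2$ and

$$A_0=8\Gamma^2(4q+2),\qquad A_1=2^7GA_0,\qquad A_2=2^{12}gA_1.$$

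Write $\langle z\rangle=\min\{1,\max\{0,z\}\}$. A *window* is an interval $W=[\theta,\theta+\Delta]$ with $0<\Delta\le\theta$. Its smoothed indicator is $\chi_W(z)=\langle1-\operatorname{dist}(z,W)/\Delta\rangle$.

### 3.1. Tasks and stages

The rounding follows a tree of *tasks*. Each task has a table, a window, a *capacity* $v\ge1$ and an *activity* $\beta:V\to[0,1]$, which marks the nodes it may have to round. There are three kinds: *split*, *cutoff* and *sparse* tasks. The root is a split task with $W=[1/32,1/16]$, $v=n$ and $\beta\equiv1$.

Cutoff and sparse tasks consist of successive *stages*, which share the task's table. Each stage has a window, an activity and a *bound* $b$. The first stage takes its window and activity from the task. In a cutoff task it has $b=v$ and is called the *opening stage*. In a sparse task it has $b=v/K$. Every stage other than an opening stage is *ordinary*.

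An *operation* is the execution of a split task, or of a stage with $b\ge1$, at some point of the formulation. Its cores, tests and windows are then frozen. Activities are defined by formulas and continue to vary with the point.

To *make a core* from given node weights, we round them down to multiples of $1/(8Kn)$ and normalize. The total weight will always be at least $1/(4K)$, so rounding loses at most half of it.

### 3.2. Executing a stage

Let the stage have window $[\theta,\theta+\Delta]$, activity $\beta$ and bound $b$. Put

$$\varepsilon=\Delta/\theta,\qquad \Delta'=\Delta/\Gamma,\qquad W'=[\theta+\Delta/2,\ \theta+\Delta/2+\Delta'].$$

Let $b'=b/G$ for an opening stage and $b'=b/g$ otherwise.

Give node $a$ the weight $\beta(a)\chi_{W'}(\pi(a))$. While the unassigned nodes in some ball of radius $30\Delta'$ weigh at least $b'/4$, assign them and make a core from their weights.

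Each core $S$ produces a child task of capacity $b$. Its table is linked by $X_S$ and read in reverse, so its marginals are $\pi_S(a)=\Pr[X_a=0\mid X_S]$. Its window is $W_S=[\varepsilon/32,\varepsilon/16]$ and its activity is $\beta(a)\chi_{W_S}(\pi_S(a))$. The child of an ordinary stage is a cutoff task. An opening stage has $\varepsilon=1$, and its children are split tasks.

The next stage has window $W'$, bound $b'$ and activity

$$\beta'(a)=\beta(a)\,\chi_{W'}(\pi(a))\,\min_S\Big\langle\frac{\rho(a,S)}{30\Delta'}-2\Big\rangle,$$

where an empty minimum equals 1.

### 3.3. Executing a split task

We grow a binary tree of tests, starting from $H=1$ and ignoring tests of probability zero. Subscript $H$ denotes conditioning on $H$. A $\rho_H$-ball of radius $30\Gamma^{-2}$ is *heavy* if its activity exceeds $v/(4K)$ and its centre has marginal in $[\frac1{2\Gamma},1-\frac1{2\Gamma}]$. If there is a heavy ball and the depth is less than $\ell-2$, make a core $S$ from the activities in that ball, and branch into $HX_S$ and $H(1-X_S)$.

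*Retain* the leaves that have no heavy ball and have probability at least $2^{-\ell}/\Gamma$. Let $\lambda$ be the distribution on them proportional to $\Pr[H]$ at the time of execution.

For each retained $H$ and each $i\in\{1,\dots,\Gamma-1\}$, create a sparse task linked by $H$. It has capacity $v$, window $W_i=[i/\Gamma,\ i/\Gamma+\Gamma^{-2}]$ and activity $\beta(a)\chi_{W_i}(\pi_H(a))$.

A *sample* is a sequence of $q$ pairs $(H,i)$. A random sample draws them independently, with $H\sim\lambda$ and $i$ uniform. Summing over the pairs of a sample, define

$$L(a)=\frac1q\sum\langle\Gamma\pi_H(a)-i-1\rangle,\qquad U(a)=\frac1q\sum\langle\Gamma\pi_H(a)-i+1\rangle.$$

With $W^-=[\frac5{128},\frac5{128}+\Gamma^{-2}]$ and $W^+=[\frac7{128}-\Gamma^{-2},\frac7{128}]$, put

$$\beta^-=\beta\,\chi_{W^-}(\pi)\,\langle1+512(U-\tfrac6{128})\rangle,\qquad \beta^+=\beta\,\chi_{W^+}(\pi)\,\langle1+512(\tfrac6{128}-L)\rangle.$$

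The sample is *good* if $\beta^-(V)$ and $\beta^+(V)$ are at most $v/(4K)$ at the time of execution. Each good sample produces two more sparse tasks, called its *repairs*. They are linked by the test 1 and have capacity $v$, windows $W^\pm$ and activities $\beta^\pm$.

The following lemma is proved in Appendix B.

**LEMMA 1.** *Suppose that $\beta(V)\le v$ whenever a split task is executed. Then a random sample is good with probability at least $1/2$. Moreover, at the creation of an ordinary stage with width $\Delta$ and bound $b$, every ball of radius $30\Delta$ has activity at most $b/4$.*

### 3.4. The cost of rounding

Call a point *sound* for the task tree if the following conditions hold.

- **(C1)** Every task has positive mass and $\beta(V)\le v$.
- **(C2)** In every stage, each ball of radius $10\Delta$ has activity at most $b$.
- **(C3)** In every executed stage, each core satisfies $\theta+3\Delta/8\le\pi(S)\le\theta+\Delta$. The stage's activity is within $\ell_1$-distance $b$ of its value at execution.
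- **(C4)** In every executed split task, $\lambda(H)\le2\Pr[H]$ for each retained leaf.

The activity of a stage contains the factor $\chi_W(\pi)$. Thus, if the child for core $S$ has positive activity at $a$, then $\pi(a)\le\theta+2\Delta$ and $\pi_S(a)\le3\varepsilon/32$. Under (C3) this gives

$$\rho(a,S)=2\pi(S)\pi_S(a)+\pi(a)-\pi(S)\le3\Delta. \tag{4}$$

Consider a task or stage with window $W$, and let $R_W=\{a\in R:\pi(a)\in W\}$. A set $R$ is *admissible* if $\beta=1$ on $R_W$. A subset $X\subseteq R$ *fits* $W$ if

$$\{a\in R:\pi(a)\ge\theta+3\Delta/4\}\subseteq X\subseteq\{a\in R:\pi(a)\ge\theta+\Delta/4\}.$$

A chain is *short* if $y_e\le\Delta/4$. Let $Y(R)$ be the sum of $w_ey_e$ over the chains that meet $R$.

**PROPOSITION 2.** *Suppose the task tree is finite, all its operations have been executed, and the point is sound. For any split task or stage, any weights $w\ge0$ and any admissible $R$, we can compute a set $X$ that fits $W$ and breaks short chains of weight at most $\alpha Y(R_W)$ in $R$. Here*

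$$\alpha=\begin{cases}A_0v^\gamma&\text{for a split task,}\\ A_1v^\gamma/\Delta&\text{for an opening stage,}\\ A_2b^\gamma/\Delta&\text{for an ordinary stage.}\end{cases}$$

*The time is polynomial in the size of the tree and the encoding length of the point and weights.*

*Proof.* We use induction from the leaves, and backwards along the stages. Each task is called at most once.

It suffices to treat $R=R_W$. Given a solution on $R_W$, add the nodes of $R$ above the window. By (2), a short chain broken by the result is already broken in $R_W$. This also settles stages with $b<1$, since (C2) then forces $R_W=\emptyset$. We may set to zero the weights of all chains that are not short or do not meet $R$.

Solutions will be combined in three ways. We may apply a monotone Boolean function to subsets of $R$. Given $Z\subseteq R$, we may replace it by a solution on $Z$, or add to it a solution on $R\setminus Z$. In each case, a chain broken by the result is broken by one of the pieces in its own domain.

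*Stages.* For each core $S$, solve its child on $R$, and let $X_S^*$ be the complement in $R$ of the resulting set. If $a\in X_S^*$, then $\pi_S(a)<\varepsilon/16$, so

$$\pi(a)\ge\pi(S)(1-\varepsilon/16)\ge\theta+\Delta/4.$$

If $a\in R\setminus X_S^*$, then $\rho(a,S)\ge\theta\varepsilon/32\ge90\Delta'$. Hence $R\setminus\bigcup_SX_S^*$ is admissible for the next stage. The union of that stage's solution with the sets $X_S^*$ fits $W$.

Fix a short chain and a node $a_0\in R$ on it. Suppose the chain has a node $a\in R$ with $\pi_S(a)\in W_S$. By (2) and (4), $\rho(a_0,S)\le4.5\Delta$. At least half of the core $S$ therefore lies within distance $10\Delta$ of $a_0$. The cores have disjoint supports and rounded weights at least $b'/8$ each. By (C2) and (C3), their total weight in this ball is at most $2b$. So the chain is charged by at most $32b/b'$ children.

In each child, $y_e$ is multiplied by at most $1/\theta$. A chain that is not short in some child or in the next stage has $y_e>\Delta/(4\Gamma)$. Such chains weigh at most $4\Gamma Y(R)/\Delta$. For an ordinary stage, the total coefficient of $Y(R)$ is at most

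$$\frac{4\Gamma}{\Delta}+\frac{32g}{\theta}\cdot\frac{32A_1b^\gamma}{\varepsilon}+\frac{\Gamma A_2(b/g)^\gamma}{\Delta}\le\frac{A_2b^\gamma}{\Delta}.$$

For an opening stage, where $\theta=\Delta$, it is at most

$$\frac{4\Gamma+32GA_0v^\gamma+\Gamma A_2(v/G)^\gamma}{\Delta}\le\frac{A_1v^\gamma}{\Delta}.$$

*Split tasks.* Let $Y_H$ denote $Y$ in a table linked by $H$. By (3), $\sum_H\Pr[H]Y_H(R)\le Y(R)$. By (C4) and Lemma 1, some good sample has $\sum Y_H(R)\le4qY(R)$, where the sum is over its pairs. We find one by enumeration.

Solve its $q$ tasks on $R$. The fraction of these solutions that contain $a$ lies between $L(a)$ and $U(a)$. Let $Z$ consist of the nodes for which this fraction is at least $6/128$.

The set $Z$ is admissible for the repair with window $W^-$. Let $Z^-\subseteq Z$ be its solution. A node of $R\setminus Z^-$ with marginal in $W^+$ lies outside $Z$, so it has $L(a)<6/128$. Thus $R\setminus Z^-$ is admissible for the other repair, which returns a set $Z^+$. The union $Z^-\cup Z^+$ fits $[4/128,8/128]$.

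Including the chains that are not short in these tasks, the coefficient of $Y(R)$ is at most

$$(4q+2)\,\Gamma^2\big(A_2(v/K)^\gamma+4\big)\le A_0v^\gamma.\qquad\square$$

## 4. A polynomial-time algorithm

We now need a point that is sound for a fully executed tree. Each operation adds tables and may force the point to move. We first control this movement, and then show that the tree can be completed despite it.

### 4.1. Finding slowly changing solutions

A *feature* is a function $f=\min\{1,z/\bar m\}$, where $z$ is a nonnegative variable and $\bar m$ is a power of two.

Consider a polynomial-time procedure that works in rounds. In round $t$ it receives a feasible point $x_t$, adds variables and linear constraints, and declares weights $\omega_t(f)\ge0$ on polynomially many features. Let $\Omega_t$ be their total. We assume that the added constraints and the numbers $\bar m$ have polynomial encoding length, with a bound independent of the points received.

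**LEMMA 2.** *Fix $0<\delta<1$ and $h=O(\log n)$. In polynomial time we can either extend the initial system to an infeasible one, using only additions made in runs of the procedure, or find a run $x_0,\dots,x_h$ such that*

$$\sum_f\omega_s(f)\,|f(x_{t+1})-f(x_t)|\le\delta^{t-s}\,\Omega_s\qquad(0\le s<t<h). \tag{5}$$

*Proof.* Choose $\kappa\le\delta^2/32$ with $1/\kappa$ an integer. Suppose round $s$ has $F_s$ features of positive weight. Round each $\omega_s(f)/(2\Omega_s)$ up to a multiple $\tilde\omega_s(f)$ of $1/(2F_s)$. The rounded weights sum to at most 1.

Let $\varphi:[0,\infty)\to[0,1]$ be a convex piecewise linear interpolation of $\max\{0,1-z\}^2$ with error at most $\kappa^h$. Polynomially many pieces suffice. Put

$$\Phi_t=\sum_{s<t}\kappa^s\sum_f\tilde\omega_s(f)\,\varphi(z_f/\bar m_f).$$

Upper bounds on $\Phi_t$ can be expressed by linear constraints with auxiliary variables.

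We perform a depth-first search. On backtracking, the procedure returns to its earlier state, but all its additions remain in the system $\mathcal L$. The routine $\mathrm{Search}(t,Q,c)$ receives convex side constraints $Q$ such that $c<\Phi_t\le c+2\kappa^{t-1}$ on $\mathcal L\cap Q$. For $i=1,\dots,2/\kappa$ it does the following.

1. Set $Q_i=Q\cap\{\Phi_t\le c+i\kappa^t\}$. If $\mathcal L\cap Q_i$ is empty, go to the next $i$.
2. Choose $x_t\in\mathcal L\cap Q_i$. If $t=h$, stop the whole search.
3. Run round $t$ and call $\mathrm{Search}(t+1,Q_i,c+(i-1)\kappa^t)$.

By induction, a call returns only when $\mathcal L\cap Q$ has become empty. Hence, during iteration $i$,

$$c+(i-1)\kappa^t<\Phi_t\le c+i\kappa^t\quad\text{on }\mathcal L\cap Q_i. \tag{6}$$

Since $0\le\Phi_{t+1}-\Phi_t\le\kappa^t$, the recursive call meets its precondition.

We start with any feasible $x_0$, run round 0, and call Search with $t=1$, no side constraints and $c=-1$. If this call returns, $\mathcal L$ is infeasible. There are $O((2/\kappa)^h)$ iterations in all, so the number and size of the linear programs are polynomial.

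Suppose the search stops. Restrict $x_{t+1}$ to the variables that existed when $x_t$ was chosen. Both points and their midpoint satisfy (6). Therefore the average of $\Phi_t$ at the two points exceeds its value at the midpoint by less than $\kappa^t$.

Each term $\varphi$ has a nonnegative such excess. Since $1-f$ is convex and nonnegative, that excess is also at least $(f(x_{t+1})-f(x_t))^2/4-\kappa^h$. It follows that

$$\sum_f\tilde\omega_s(f)\,\big(f(x_{t+1})-f(x_t)\big)^2\le8\kappa^{t-s}.$$

The Cauchy–Schwarz inequality now gives (5). □

### 4.2. Maintaining the task tree

We use constants $C$, $C_1$ and $1/\delta$, chosen sufficiently large in this order.

The *age* of a task is the number of rounds since it was last opened. An operation with window width $\Delta$ is due when its task has age $j=\lceil\log_2(1/\Delta)\rceil\ge5$. We call $j$ the *birth age* of the resulting children. The root has *importance* $\mu=1$, and a child of birth age $j$ has $C_1^{-j}$ times the importance of its parent.

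When a task is opened, choose a power of two $\bar m$ with $1/4<m[1]/\bar m\le1/2$. For a new task, the mass is known from (3). Let $\bar\beta(a)$ be the largest activity of $a$ since the opening. Define

$$f_\sigma=\min\{1,m(\sigma)/\bar m\},\qquad \nu(\sigma)=\prod_{a\text{ assigned by }\sigma}\bar\beta(a)/v.$$

For the step from $x_t$ to $x_{t+1}$, with $\nu$ taken in round $t$, put

$$I=\frac{\|\beta(x_{t+1})-\beta(x_t)\|_1}{v},\qquad M=\sum_\sigma\nu(\sigma)\,|f_\sigma(x_{t+1})-f_\sigma(x_t)|.$$

We use $M$ only for tasks of positive age, whose variables already occur in $x_t$.

**Procedure A** (one round; round 0 begins by opening the root):

1. Visit the tasks from the root down. Reopen each task that had age $j\ge1$ in the previous round and has $I+M>C^{-j}$ in the last step. This deletes its descendants, undoes its operations and resets its age to 0. All tables remain in the system.
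2. Execute the operations that are due. Add the new tables and open the new tasks.
3. Each task, of age $j$, declares the weight $\mu C^j(\nu(\sigma)-\nu^{\rm prev}(\sigma))$ on $f_\sigma$. Here $\nu^{\rm prev}$ is the value in the previous round, or 0 if $j=0$.

A task *survives* a step if it is neither reopened nor deleted. The next two lemmas are proved in Appendix B.

**LEMMA 3.** *The birth ages on any path of the task tree sum to $O(\log n)$, and every operation is due at age $O(\log n)$. A stage executed at age $j$ has $b'/v\ge2^{-O(j)}$.*

**LEMMA 4.** *There is a constant $C_0$ such that, for every sufficiently large $C$, the following statements hold in every run of Procedure A.*

*(i) After each round the point is sound, $\bar\beta(V)\le3v$ for every task, and all task masses are at least $n^{-O(1)}$.*

*(ii) A task has at most $C_0^j$ children of birth age $j$. In a step that it survives, each such child satisfies $I_{\rm child}\le C_0^j(I+M)$, and the child's mass changes by at most a tenth of its value.*

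By Lemma 3, every task has $\mu\ge n^{-c}$ for some constant $c$. For large $C_1$, Lemma 4 shows that the importances sum to at most 2. The tree therefore has polynomial size. Core entries and the numbers $\bar m$ have $O(\log n)$ bits, so Lemma 2 applies to Procedure A.

**PROPOSITION 3.** *For a suitable $h=O(\log n)$, every run satisfying (5) has all its operations executed after round $h$.*

*Proof.* In round $t$, write $j$ for the age of a task and define

$$\Psi_t=\sum\mu\,8^{-j},\qquad \mathcal M_t=\sum_{j\ge1}\mu C^jM,\qquad \mathcal I_t=\sum\mu C^jI.$$

The sums are over tasks, and the last is restricted to those whose proper ancestors survive the next step. Let $\mathcal G_t$ be the total weight declared in round $t$ by tasks of positive age.

The root has $I=0$, and no child is older than its parent. Lemma 4 gives

$$\mathcal I_t\le\Big(\sum_{j\ge1}C_0^{2j}C_1^{-j}\Big)(\mathcal I_t+\mathcal M_t).$$

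Choose $C_1\ge8C_0$ so large that this implies $\mathcal I_t\le\mathcal M_t/(4000C)$.

Since $\bar\beta(V)\le3v$, we have $\sum_\sigma\nu(\sigma)\le\prod_a(1+2\bar\beta(a)/v)\le e^6$. In one step this sum grows by at most $2e^6I\le1000I$. Hence

$$\mathcal G_{t+1}\le1000\,C\,\mathcal I_t\le\mathcal M_t/4,\qquad \Omega_t\le1000\Psi_t+\mathcal G_t. \tag{7}$$

Surviving tasks contribute at most $\Psi_t/8$ to $\Psi_{t+1}$, and so do newly created children. Each reopened task has $\mu\le\mu C^j(I+M)$. Thus

$$\Psi_{t+1}\le\Psi_t/4+2\mathcal M_t. \tag{8}$$

For each task, $\mu C^j\nu(\sigma)$ is the sum of $C^{t-s}\omega_s(f_\sigma)$ over the rounds $s\le t$ since its opening. Apply (5) for $s<t$, and bound each change by 1 for $s=t$. This yields

$$\mathcal M_t\le\mathcal G_t+\sum_{s<t}(C\delta)^{t-s}\Omega_s. \tag{9}$$

Take $\delta=10^{-5}/C$. We claim that $\Psi_t\le2^{-t}$ and $\mathcal M_t\le2^{-t}/8$. Both hold for $t=0$. If they hold before round $t$, then (8) gives the first bound. By (7), $\mathcal G_t\le2^{-t}/16$ and $\Omega_s\le1001\cdot2^{-s}$ for $s<t$. Then (9) gives

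$$\mathcal M_t\le2^{-t}\Big(\frac1{16}+1001\sum_{i\ge1}(2C\delta)^i\Big)\le2^{-t}/8.$$

After round $h$, every task therefore satisfies $n^{-c}8^{-j}\le2^{-h}$. Its age is at least $(h-c\log_2n)/3$. If $h$ is a sufficiently large multiple of $\log n$, Lemma 3 shows that all its operations have been executed. □

*Proof of Theorem 1.* Apply Lemma 2 to Procedure A for $B=0,1,2,4,\dots$ until a run is found. No system built by the procedure is infeasible when $B\ge\mathrm{OPT}$, so this happens with $B\le2\,\mathrm{OPT}$.

Perform round $h$. By Lemma 4 and Proposition 3, we may apply Proposition 2 to the root with $R=V$. The resulting set contains $\top$ and excludes $\bot$. The short chains it breaks weigh at most $A_0n^\gamma B$, and all chains that are not short weigh at most $128B$. □

## 5. Conclusions

For DMP without slack, the $\Omega(\sqrt n)$ gap of the cover-cut relaxation does not limit polynomial-time approximation. A formulation adapted to the network and to the passenger numbers achieves $O(n^\gamma)$ for every fixed $\gamma>0$. The same holds for general chains and for monotone constraints over explicitly given domains.

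The constants are far too large for implementation, and we report no computational results. We have not determined whether a polylogarithmic ratio is attainable in polynomial time. With slack, our guarantee retains the factor $k$, and the running time depends polynomially on $D$.

## Appendix A: Proof of Proposition 1

Fix $r\ge2$, $D=1$ and $T=r$. Vehicle $i\in\{0,\dots,r\}$ has events $(i,j)$ for $j=0,\dots,4r+1$, joined consecutively by ride arcs. The initial delay is at $(0,0)$, and $n=\Theta(r^2)$.

There are $4r$ transferring passengers. Passenger $j\in\{1,\dots,4r\}$ takes the indices $i\in\{1,\dots,r\}$ with $i\equiv j\pmod2$ in decreasing order, and visits $(i-1,j)$ and then $(i,j)$ for each. All arcs of this itinerary are connections. A further $r^2$ passengers use only the last ride arc of vehicle $r$.

If the itineraries of passengers $2j-1$ and $2j$ are both kept, the highest late vehicle index increases, unless it is already $r$. Thus either at least $r$ itineraries are broken or vehicle $r$ ends late. In both cases the cost is at least $r^2$.

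For the relaxation, set $d_{(i,j)}=1-i/r$ on reachable events and 0 elsewhere. Give the transferring passengers $z=1-1/r$ and $u=1$, and the last group $z=1$ and $u=0$. This satisfies MILP1′ at cost $8r$. Cuts (1) are trivial when $u_p=1$.

Any path from $(0,0)$ to vehicle $r$ uses a connection from vehicle $i-1$ to vehicle $i$ for $i=1,\dots,r$, in increasing order. These connections belong to distinct passengers, because the second coordinate never decreases and each itinerary has them in decreasing order. So every cut for the last group has $|Q|\ge r$ and is satisfied. The gap is at least $r/8$. □

## Appendix B: Proofs of technical lemmas

*Proof of Lemma 1.* In Section 3.2, an assigned node is within $60\Delta'$ of its core, so $\beta'$ vanishes on it. The stopping rule gives the claim for the next stage.

In Section 3.3, the claim for repairs follows from the definition of a good sample. For a task $(H,i)$, any ball of radius $30\Gamma^{-2}$ that meets the support of its activity has a centre with marginal in $[\frac1{2\Gamma},1-\frac1{2\Gamma}]$. That ball is not heavy, which proves the claim.

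It remains to bound the probability of a good sample. Consider the potential $\sum_a\beta(a)\pi_H(a)(1-\pi_H(a))$, initially at most $v/4$. Branching does not increase any term in expectation. A node in a heavy ball has variance at least $1/(8\Gamma)$. After branching, its expected variance is at most $\rho_H(a,S)\le60\Gamma^{-2}\le1/(16\Gamma)$.

Each branching therefore decreases the potential by at least $v/(64K\Gamma)$ in expectation. The expected depth is at most $16K\Gamma$, so depth $\ell-2$ is reached with probability at most $1/\Gamma$. Leaves rejected for small probability have total probability at most $1/\Gamma$.

It follows that $\mathbb E_\lambda\pi_H(a)$ is within $2/\Gamma$ of $\pi(a)$. Averaging over $i$ gives

$$\mathbb E\,U(a)\le\pi(a)+4/\Gamma,\qquad \mathbb E\,L(a)\ge\pi(a)-4/\Gamma.$$

Thus $\beta^-(a)>0$ requires $U(a)$ to exceed its mean by $1/256$. By Hoeffding's inequality, this has probability at most $\exp(-2q/256^2)\le1/(16K)$. By Markov's inequality, $\beta^-(V)>v/(4K)$ has probability at most $1/4$. The same argument applies to $\beta^+$. □

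*Proof of Lemma 3.* Let a task have capacity $v$ and width $\Delta_0$. Its $i$-th ordinary stage satisfies

$$v/(Kg^{i-1})\le b\le v/2^i,\qquad \Delta_0\Gamma^{-i}\le\Delta\le\Delta_0\Gamma^{1-i}.$$

This gives the bound on $b'/v$, which is immediate for opening stages.

A sparse task has $\Delta_0=\Gamma^{-2}$, and all stages of a cutoff task have $\theta\le2\Delta_0$. In both cases $\varepsilon\ge\Gamma^{-i-2}$. A child of the $i$-th ordinary stage therefore has width $2^{-O(i)}$, capacity at most $v/2^i$, and birth age $O(i+\log(1/\Delta_0))$. Split and sparse tasks have constant width.

Capacities never increase and are at least 1. Hence the indices $i$ along a path sum to at most $\log_2n$. Among any three consecutive edges of the path, one comes from an ordinary stage. Charging each term $\log(1/\Delta_0)$ to the preceding edge shows that the birth ages sum to $O(\log n)$. The same estimates bound the age at which any operation is due. □

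*Proof of Lemma 4.* We use induction on the rounds, and from the root down within each round. All constants hidden in $O(\cdot)$ are independent of $C$.

*Normalization.* Consider a task since its last opening. Its total activity is at most $v$ at ages 0 and 1, and afterwards $I\le C^{-j}$ at age $j$. Hence $\bar\beta(V)\le3v$ and $\sum_\sigma\nu(\sigma)\le e^6$.

Its mass changes by at most a tenth in the first step, by (ii) for its parent; the root's mass is constant. Later, the feature of the empty assignment changes by at most $C^{-j}$ at age $j$. Thus $m[1]/\bar m$ stays in $[1/8,3/4]$, and no feature is truncated. In each later step, the $\nu$-weighted change in the normalized probabilities is $O(M)$.

*Regularity.* Fix an operation executed at age $j$. Call a function of zero, one or two nodes *regular* if its weighted absolute change in each subsequent surviving step is at most $2^{O(j)}(I+M)$. Here we sum over the arguments, giving each argument $a$ the weight $\bar\beta(a)/v$. Call an activity regular if its $\ell_1$-change, divided by $v$, obeys the same bound.

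Since $\bar\beta$ never decreases, the total change of a regular quantity, measured with the weights at execution, is at most

$$2^{O(j)}\sum_{i\ge j}C^{-i}. \tag{10}$$

For large $C$, this is below any prescribed bound of the form $2^{-O(j)}$.

By Lemma 3, every core made up to age $j$ satisfies $S(a)\le2^{O(j)}\bar\beta(a)/v$. There are $2^{O(j)}$ such cores, since a stage has at most $4v/b'$. A split task has a constant number of children. This proves the bound on the number of children.

Expand a test $H$ as an average over tuples of nodes. This shows that $\Pr[H]$, $\mathbb E[HX_a]$ and $\mathbb E[HX_aX_{a'}]$ are regular. Repeated nodes cause no difficulty, because $\bar\beta(a)/v\le1$. Likewise, $\pi$, $\rho$ and each $\rho(\cdot,S)$ are regular.

A test that links a child of this operation has probability at least $2^{-O(j)}$ at execution. By (10), that probability stays within one percent of its initial value. The child's marginals and distances are therefore regular as well. This also proves the assertion on the change of its mass, and Lemma 3 gives the lower bound $n^{-O(1)}$ on masses.

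Each activity used or created by the operation is the task's activity multiplied by $O(j)$ factors in $[0,1]$. Each factor is a $2^{O(j)}$-Lipschitz function of $2^{O(j)}$ regular functions of the node. Since $\beta\le\bar\beta$, these activities are regular. A child's capacity is at least $2^{-O(j)}v$, so (ii) follows. Conditions (C3) and (C4) hold with margins $2^{-O(j)}$ at execution, after scaling activities by $v$, and (10) preserves them.

*Condition (C2).* For an opening stage, (C2) follows from (C1). Consider an ordinary stage created by the operation, and let $\beta$, $\rho$, $b$ and $\Delta$ now refer to that stage. Mark values at its creation as old. By (10),

$$\|\beta-\beta^{\rm old}\|_1\le b/4,\qquad \sum_{a,a'}\beta^{\rm old}(a)\beta^{\rm old}(a')\,|\rho(a,a')-\rho^{\rm old}(a,a')|\le b^2\Delta. \tag{11}$$

Suppose a current ball of radius $10\Delta$ has activity greater than $b$. Under the weights $\min\{\beta,\beta^{\rm old}\}$ it weighs at least $3b/4$. For each node $a$ in the ball, Lemma 1 shows that the nodes of the ball at old distance more than $30\Delta$ from $a$ weigh at least $b/2$. Their current distance from $a$ is at most $20\Delta$. The double sum in (11) is then at least $(3b/4)(b/2)(10\Delta)$, a contradiction.

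*Condition (C1).* Children of a split task have the same capacity as their parent and no greater activity. For the child of a stage, (4) shows that the support of its activity has diameter at most $6\Delta$ in the parent's table. By (C2) for that stage, its total activity is at most $b$, which is its capacity. □

## References

Arora, S., B. Barak, D. Steurer. 2015. Subexponential algorithms for unique games and related problems. *Journal of the ACM* **62**(5).

Baier, G., T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. 2010. Length-bounded cuts and flows. *ACM Transactions on Algorithms* **7**(1).

Barak, B., P. Raghavendra, D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS 2011*.

Chitnis, R., L. Egri, D. Marx. 2017. List H-coloring a graph by removing few vertices. *Algorithmica* **78**.

Dal Sasso, V., L. De Giovanni, M. Labbé. 2019. Strengthened formulations and valid inequalities for single delay management in public transportation. *Transportation Science* **53**.

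Dalmau, V., A. Krokhin, R. Manokaran. 2018. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences* **97**.

De Giovanni, L., G. Heilporn, M. Labbé. 2014. A polyhedral study for delay management in public transportation. *Procedia – Social and Behavioral Sciences* **108** 15–25.

Frieze, A., R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

Gatto, M., B. Glaus, R. Jacob, L. Peeters, P. Widmayer. 2004. Railway delay management: Exploring its algorithmic complexity. *Proceedings of SWAT 2004*.

Gatto, M., R. Jacob, L. Peeters, A. Schöbel. 2005. The computational complexity of delay management. *Proceedings of WG 2005* 227–238.

Guruswami, V., A. K. Sinop. 2012. Faster SDP hierarchy solvers for local rounding algorithms. *Proceedings of FOCS 2012*.

Harutyunyan, H. A., K. Koupayi, D. Pankratov. 2023. Temporal separators with deadlines. arXiv:2309.14185.

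Heilporn, G., L. De Giovanni, M. Labbé. 2008. Optimization models for the single delay management problem in public transportation. *European Journal of Operational Research* **189**(3) 762–774.

Kim, E. J., S. Kratsch, M. Pilipczuk, M. Wahlström. 2021. Flow-augmentation I: Directed graphs. arXiv:2111.03450.

OpenAI. 2026. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA 2012*.

Schöbel, A. 2001. A model for the delay management problem based on mixed-integer-programming. *Electronic Notes in Theoretical Computer Science* **50**(1).

Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**(3) 411–430.

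Svensson, O. 2012. Hardness of vertex deletion and project scheduling. arXiv:1206.3408.
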